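\documentclass[10pt]{article}
\usepackage{palatino,amssymb,amsmath,amsthm,enumerate}
\usepackage[top=3cm,bottom=3cm,left=3.5cm,right=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Db}{\bar\Delta}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Distortion of $q$-ary Hamming Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary measurement records which of $q$ Gaussian linear forms is largest. We study how well $m$ such measurements embed a closed subset $K$ of the unit sphere in the Hamming cube, measuring distortion by the largest deviation of a normalized Hamming distance from its mean. We bound the expected distortion by an explicit functional of $K$. The bound is sharp for every connected $K$, up to an absolute constant and an additive $1/m$. It is sharp for every $K$, up to a constant depending on $q$ and an additive $1/\sqrt m$. In particular, $O(\delta^{-3}w(K)^2\log q+\delta^{-1})$ measurements always give expected distortion $\delta$, where $w(K)$ is the Gaussian mean width, and in general neither the exponent $3$ nor the factor $\log q$ can be improved. On connected sets, enlarging the alphabet cannot reduce the distortion, beyond a constant factor and an additive $1/m$.
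\end{abstract}

\section{Introduction}
Representing signals by a few numbers, while preserving their distances, is a basic task in signal processing. For linear measurements the cost is governed by the Gaussian mean width
$$w(K)=\E\sup_{x\in K}\scal{g}{x},\qquad g\sim\mathcal N(0,I_d).$$
About $\delta^{-2}w(K)^2$ Gaussian measurements preserve all distances in $K\subset\R^d$ up to an additive error $\delta$, see for example \cite{Sch}.

Less is known for quantized measurements. In $1$-bit compressive sensing (CS) only the signs of the measurements are kept, and the Hamming distance between two sign vectors estimates the angle between the signals. Sparse signals were treated in \cite{JLBB,BL,OR}. For a general subset of the sphere, say with $w(K)\ge1$, Plan and Vershynin \cite{PV14} proved that order $\delta^{-6}w(K)^2$ signs suffice. Oymak and Recht \cite{OR} lowered the exponent to $4$, and gave a finer sufficient condition involving a covering number and a local mean width. The exponent was conjectured to be $2$. This was disproved by Dirksen, Mendelson and Stollenwerk \cite{DMS} for randomly shifted hyperplanes, and by Dirksen and Strachan \cite{DS} on the sphere, through sets that need $\delta^{-3}w(K)^2$ signs. These results place the worst case exponent between $3$ and $4$, and give matching bounds for particular classes of sets.

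Mroueh and Rosasco \cite{MR} replaced the sign by a measurement with $q$ values. Their bound on the squared recovery error is of order $w(K)/\sqrt{m\log q}$, so that a larger alphabet can be traded for fewer measurements. They also remark, without proof or rate, that their sensing map is a near isometry into the $q$-ary Hamming cube, up to a bias \cite[Remark 2]{MR}.

In this paper we determine how strong this embedding property is. We find the order of the expected distortion, up to a small additive term, for every connected set uniformly in $q$, and for every set when $q$ is fixed. In the worst case it is $(w(K)^2\log q/m)^{1/3}$, so that $m/\log q$ takes the place of $m\log q$. To our knowledge, both the characterization and the worst case upper bound are new already for $q=2$.

\section{$q$-ary Embeddings}
We begin with the sensing map and its distortion (Section~\ref{sec:def}). We then state the results for general sets (Section~\ref{sec:gen}) and for sparse signals (Section~\ref{sec:sparse}), and reduce the main theorem to three propositions (Section~\ref{sec:elem}).

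\subsection{Sensing and Distortion}\label{sec:def}
The measurements ignore the norm of the signal, so $K$ is always a nonempty closed subset of the unit sphere $\Sph$. We let $q\ge2$ and $L=\log q$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_q,C_q$ depend only on $q$. We write $A\asymp B$ if $cB\le A\le CB$, and $\delta_0$ is a sufficiently small absolute constant.

\begin{definition}[$q$-ary Sensing \cite{MR}]
Let $s_1,\dots,s_q\in\R^{q-1}$ be unit vectors with $\scal{s_j}{s_k}=-1/(q-1)$ for $j\ne k$, and let $W\in\R^{(q-1)\times d}$ have independent standard Gaussian entries. A $q$-ary measurement is
$$Q(x)=\argmax_{j}\scal{s_j}{Wx},$$
with ties given to the smallest index. The sensing map is $x\mapsto(Q_1(x),\dots,Q_m(x))$, where the $Q_i$ are independent copies of $Q$.
\end{definition}

\begin{definition}[Distortion]
Let
$$d_m(x,u)=\frac1m\sum_{i=1}^m\mathbf 1\{Q_i(x)\ne Q_i(u)\},\qquad \kappa(x,u)=\PP(Q(x)\ne Q(u)).$$
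The distortion of the sensing map on $K$ is
$$\Delta_{m,q}(K)=\sup_{x,u\in K}|d_m(x,u)-\kappa(x,u)|.$$
\end{definition}

\noindent Both $d_m$ and $\kappa$ satisfy the triangle inequality, and $\kappa$ depends only on the angle between its arguments. We show in Lemma~\ref{lem:kernel} that
\begin{equation}\label{eq:kappa}
\kappa(x,u)\asymp\min\{1,\sqrt L\,\nor{x-u}\}.
\end{equation}
A set is \emph{$\delta$-separated} if $\kappa\ge\delta$ for any two of its distinct points, and we put $K(x,\delta)=\{u\in K:\kappa(x,u)\le\delta\}$. Let $(B_x)$ be the centered Gaussian process on $\Sph$ with covariance $\frac12\PP(Q(x)=Q(u))$, so that $\E(B_x-B_u)^2=\kappa(x,u)$. The next two widths describe $K$ above and below the scale $\delta$.

\begin{definition}[Embedding Complexity]
For $\delta>0$ let
$$\Gamma(\delta)=\sup_{T\subset K\ \delta\text{-separated}}\E\max_{x\in T}B_x,\qquad w_\delta=\sup_{x\in K}w(K(x,\delta)),$$
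and
$$\M(\delta)=\frac{\Gamma(\delta)^2}{\delta^2}+\frac{L\,w_\delta^2}{\delta^3},\qquad
\mathcal E_{m,q}(K)=\min\Big\{1,\ \inf_{\delta\ge1/m}\delta\Big(1+\frac{\M(\delta)}{m}\Big)\Big\}.$$
\end{definition}

\noindent Two remarks are in order.

\begin{remark}[The Bias]
We read the bias in \cite{MR} as the difference between $\kappa(x,u)$ and $\nor{x-u}$. Our lower bounds apply to any other deterministic centering $\psi(x,u)$. Indeed, $\sup|\kappa-\psi|\le\E\sup|d_m-\psi|$ by Jensen's inequality, hence $\E\Delta_{m,q}(K)\le2\,\E\sup|d_m-\psi|$.
\end{remark}

\begin{remark}[Connection to $1$-bit CS and Hashing]
For $q=2$, $\kappa$ is the angle divided by $\pi$, and $B$ has the increments of the hemisphere process, which Bilyk and Lacey \cite{BL} brought to this problem. For larger $q$, maps of the same kind as $Q$ are used in locality sensitive hashing \cite{TT}, where the focus is on a fixed pair of points.
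\end{remark}

\subsection{Embedding Guarantees: General Sets}\label{sec:gen}
Our main result says that $\M(\delta)$ is the number of measurements needed for distortion of order $\delta$.

\begin{theorem}\label{thm:main}
Let $K\subset\Sph$ be closed, $q\ge2$ and $m\ge1$.
\begin{enumerate}[(i)]
\item For every $K$, \ $\E\Delta_{m,q}(K)\le C\,\mathcal E_{m,q}(K)$.
\item If $K$ is connected, \ $\E\Delta_{m,q}(K)+1/m\ge c\,\mathcal E_{m,q}(K)$.
\item For every $K$, \ $\E\Delta_{m,q}(K)+1/\sqrt m\ge c_q\,\mathcal E_{m,q}(K)$.
\end{enumerate}
\end{theorem}

\noindent We make four comments. First, each measurement changes the distortion by at most $1/m$. By the bounded differences inequality, the distortion is within $t$ of its mean with probability at least $1-2e^{-2mt^2}$.

Second, the restrictions in (ii) and (iii) are needed. For $K=\{x,-x\}$ the distortion vanishes, while $\mathcal E_{m,q}(K)\ge c/\sqrt m$. For an orthonormal basis the expected distortion is at most $d^2/q$, while $\mathcal E_{m,q}(K)\ge c\min\{1,\sqrt{\log d/m}\}$.

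Third, the theorem gives a bound in terms of the mean width alone. Corollary~\ref{cor:sparse} shows that this bound is attained.

\begin{corollary}\label{cor:width}
For every closed $K\subset\Sph$,
$$\E\Delta_{m,q}(K)\le C\Big(\frac{w(K)^2\log q}{m}\Big)^{1/3}+\frac Cm .$$
\end{corollary}

Finally, on connected sets there is no tradeoff between $q$ and $m$, even when a $q$-ary symbol is charged the price of one bit.

\begin{corollary}\label{cor:mono}
If $K\subset\Sph$ is closed and connected, and $2\le q'\le q$, then
$$\E\Delta_{m,q'}(K)\le C\big(\E\Delta_{m,q}(K)+1/m\big).$$
\end{corollary}

\noindent This does not conflict with the recovery bound in \cite{MR}. By \eqref{eq:kappa}, a small Hamming distance $\delta$ corresponds to a Euclidean distance of order $\delta/\sqrt{\log q}$. A larger alphabet responds to finer features of $K$, which helps recovery and makes uniform concentration harder.

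\subsection{Embedding Guarantees: Sparse Signals}\label{sec:sparse}
Next we consider the two signal sets used in \cite{MR}: the set $\Sigma_s$ of $s$-sparse unit vectors, and its relaxation $K_1=\{x\in\Sph:\nor{x}_1\le\sqrt s\}$.

\begin{corollary}\label{cor:sparse}
{\bf Sparse signals.} For $2\le s\le d$, and all $m$ and $q$,
$$\E\Delta_{m,q}(\Sigma_s)\asymp\min\bigg\{1,\sqrt{\frac sm\log\Big(\frac{e\,d\log q}{s}\Big)}\bigg\}.$$
{\bf Approximately sparse signals.} Let $s\ge4$, $0<\delta\le\delta_0$ and $d\ge s\,\delta^{-4}\log^2q$. The least $m$ with $\E\Delta_{m,q}(K_1)\le\delta$ satisfies
$$m\asymp\frac{s\log(d/s)\log q}{\delta^3}\asymp\frac{w(K_1)^2\log q}{\delta^3}.$$
\end{corollary}

\noindent The two sets have comparable mean widths, and the recovery bound in \cite{MR} does not distinguish them. For embeddings, the alphabet costs an additive $\log\log q$ per nonzero entry on the first, and a factor $\log q$ on the second.

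\subsection{Elements of the proofs}\label{sec:elem}
As in \cite{OR,DMS}, the upper bound treats separately a net of $K$ and the small balls around its points. On the net we use chaining. On a ball we use the following estimate, where a weighted union bound over the possible changes of winner avoids any logarithmic loss.

\begin{proposition}\label{prop:flip}
Let $x\in\Sph$, and let the closed set $U\subset\Sph$ lie within Euclidean distance $r\le1$ of $x$. For every positive integer $k\ge C\big(mr\sqrt L+(m^2L\,w(U)^2)^{1/3}\big)$,
$$\PP\Big(\sup_{u\in U}d_m(x,u)\ge k/m\Big)\le e^{-k}.$$
\end{proposition}

For the lower bounds we show that a small distortion forces both widths to be small. From now on $\Db=\E\Delta_{m,q}(K)$.

\begin{proposition}\label{prop:w}
If $0<\delta\le\delta_0$ and $\Db\le\delta$, then $L\,w_\delta^2\le C\delta^2(1+m\delta)$.
\end{proposition}

\begin{proposition}\label{prop:G}
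Let $\delta>0$ and $\delta\ge C\Db$. If $K$ is connected and $\Db\le c$, then $\Gamma(\delta)\le C\sqrt m\,\Db$. If $K$ is arbitrary and $\Db\le c_q$, then $\Gamma(\delta)\le C_q(\sqrt m\,\Db+1)$.
\end{proposition}

\noindent The idea behind Proposition~\ref{prop:w}, that a wide ball contains a point changing many nearly tied measurements, comes from \cite{DMS}. There it is carried out through the Dvoretzky--Milman theorem. We use a symmetry argument, which needs no convexity. Proposition~\ref{prop:G} rests on the decomposition theorem for empirical processes \cite{BM,Tal}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii) and (iii)]
Take $\delta=C(\Db+1/m)$ in case (ii) and $\delta=C_q(\Db+1/\sqrt m)$ in case (iii), with large constants. If $\delta>\delta_0$, then $\mathcal E_{m,q}(K)\le1\le\delta/\delta_0$. Otherwise Propositions~\ref{prop:w} and~\ref{prop:G} apply, and give $Lw_\delta^2\le Cm\delta^3$ and $\Gamma(\delta)\le C\sqrt m\,\delta$. Hence $\M(\delta)\le Cm$ and $\mathcal E_{m,q}(K)\le C\delta$.
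\end{proof}

\section{Complete Proofs}
We study a single measurement in Section~\ref{sec:ties} and recall the facts we need on empirical processes in Section~\ref{sec:emp}. The upper bound, the lower bounds and the corollaries follow in Sections~\ref{sec:up}--\ref{sec:cor}.

We freely use the Sudakov--Fernique comparison, Sudakov minoration and Dudley's entropy bound. Sudakov minoration gives
\begin{equation}\label{eq:sud}
\delta\log|T|\le C\,\Gamma(\delta)^2\qquad\text{for every $\delta$-separated }T\subset K.
\end{equation}
We also use Gaussian concentration. If $Y$ is the supremum of a centered Gaussian process with variances at most $\sigma^2$, then $\E e^{t(Y-\E Y)}\le e^{t^2\sigma^2/2}$. In particular $\mathrm{Var}\,Y\le\sigma^2$, and for $N$ such suprema,
\begin{equation}\label{eq:union}
\E\max_{l\le N}Y_l\le\max_{l\le N}\E Y_l+\sigma\sqrt{2\log N}.
\end{equation}

\subsection{Near Ties}\label{sec:ties}
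Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\R^d$, with average $\bar g$. The vectors $W^\top s_j$ have the same joint law as $\sqrt{q/(q-1)}\,(g_j-\bar g)$. We may therefore take $Q(x)=\argmax_j\scal{g_j}{x}$.

Fix $x\in\Sph$ and call the numbers $\scal{g_j}{x}$ the \emph{scores} at $x$. Almost surely they are distinct. Let $M$ be the largest one, let $D_j=M-\scal{g_j}{x}$, and let $G(x)=\min_{j\ne Q(x)}D_j$ be the gap between the winner and the runner-up. The projections of the $g_j$ on $x^\perp$ are independent of the scores.

\begin{lemma}\label{lem:ties}
There is $\beta_0=C\sqrt L\ge1$ such that, for $\beta,\beta'\ge\beta_0$,
\begin{equation}\label{eq:laplace}
\E\sum_{j\ne Q(x)}e^{-\beta D_j}\le\frac{C\sqrt L}{\beta},\qquad
\E\sum_{\substack{j,k\ne Q(x)\\ j\ne k}}e^{-\beta D_j-\beta'D_k}\le\frac{CL}{\beta\beta'}.
\end{equation}
Moreover, $\PP(G(x)\le t)\asymp\min\{1,t\sqrt L\}$ for all $t>0$.
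\end{lemma}

\begin{proof}
Let $\phi,\Phi$ be the standard Gaussian density and distribution function. The hazard rate $h=\phi/(1-\Phi)$ is increasing, and $z\le h(z)\le1+z_+$. Recall also that $\E M^2\le CL$.

Given $Q(x)$ and $M=z$, the other scores are independent standard Gaussians conditioned to be less than $z$. Each $e^{-\beta D_j}$ then has mean $J(z)/\Phi(z)$, where
$$J(z)=\int_0^\infty e^{-\beta t}\phi(z-t)\,dt.$$
If $z\le\beta/2$, the bound $\phi(z-t)\le\phi(z)e^{zt}$ gives $J(z)\le2\phi(z)/\beta$. If $z>\beta/2$, splitting the integral at $t=\beta/4$ gives $J(z)\le2e^{-\beta^2/32}$, which is at most $\Phi(z)/(q\beta)$ for $\beta\ge\beta_0$. The two sums thus have conditional means at most $R/\beta$ and $R^2/(\beta\beta')$, where
$$R=1+2(q-1)\phi(M)/\Phi(M).$$
It remains to see that $\E R^2\le CL$. For $q=2$, use $\phi(z)/\Phi(z)\le1+|z|$. For $q\ge3$, let $Z_{(3)}$ be the third largest score. Then
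$$(q-1)^2\,\E\frac{\phi(M)^2}{\Phi(M)^2}=q(q-1)^2\!\int h^2\phi\,(1-\Phi)^2\Phi^{q-3}=\frac{2(q-1)}{q-2}\,\E\, h(Z_{(3)})^2\le CL.$$
This proves \eqref{eq:laplace}.

The upper bound on $\PP(G(x)\le t)$ follows by taking $\beta=1/t$ if $t\le1/\beta_0$, and is trivial otherwise. For the lower bound, condition on the second largest score being $z$. The largest is then a Gaussian conditioned to exceed $z$, so $G(x)\le t$ with probability at least $1-e^{-th(z)}$. Define $z_q\ge0$ by $1-\Phi(z_q)=1/q$, so that $h(z_q)\ge\max\{z_q,h(0)\}\ge c\sqrt L$. The second largest score exceeds $z_q$ with probability at least $\binom q2q^{-2}(1-1/q)^{q-2}\ge1/(2e)$, and the bound follows.
\end{proof}

Let $u\in\Sph$ with $r=\nor{u-x}\le1$, and let $v$ be the projection of $u$ on $x^\perp$. Then $\nor v\le r$ and $\scal ux\ge1/2$. Expanding $\scal{g_j-g_{Q(x)}}{u}\ge0$, we see that
\begin{equation}\label{eq:flip}
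Q(u)=j\ne Q(x)\quad\Longrightarrow\quad D_j\le2\scal{g_j-g_{Q(x)}}{v}.
\end{equation}

\begin{lemma}\label{lem:kernel}
The estimate \eqref{eq:kappa} holds. Moreover, for unit vectors $x,x',u,u'$ and $t>0$:
\begin{enumerate}[(a)]
\item $\PP\big(Q(x),Q(u),Q(u')\text{ are all distinct}\big)\le C\kappa(x,u)\kappa(x,u')$.
\item If $0<r=\nor{x-u}\le1/(2\beta_0)$, then $\PP\big(Q(u)\ne Q(x),\,G(x)>t\big)\le C\kappa(x,u)e^{-t/(2r)}$.
\item If $x,x'$ form an angle $\theta\in(0,\pi)$, then
$$\PP\big(G(x)\le t,\ G(x')\le t\big)\le C(t\sqrt L)^{3/2}\Big(1+\frac1{\sqrt L\sin\theta}\Big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<r=\nor{x-u}\le1/\beta_0$. Given the scores at $x$, the right side of the inequality in \eqref{eq:flip} is a centered Gaussian with variance at most $8r^2$. By the exponential Markov inequality,
\begin{equation}\label{eq:one}
\PP(Q(u)=j\mid\text{scores at }x)\le e^4e^{-D_j/r},\qquad j\ne Q(x).
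\end{equation}
With \eqref{eq:laplace}, this gives the upper bound in \eqref{eq:kappa}, which is trivial for larger $r$.

For the lower bound, let $\alpha$ be the angle between $x$ and $u$, and let $j$ be the runner-up at $x$. Then $\scal{g_j-g_{Q(x)}}{u}=-G(x)\cos\alpha+\sqrt2N\sin\alpha$, with $N$ a standard Gaussian independent of $G(x)$. When this is positive, $Q(u)\ne Q(x)$. If $\alpha\ge\pi/2$, it is positive with probability at least $1/2$. If $\alpha<\pi/2$, it is positive on the event $\{G(x)\le\sin\alpha,\ N\ge1\}$. Since then $\sin\alpha\ge\nor{x-u}/\sqrt2$, Lemma~\ref{lem:ties} gives \eqref{eq:kappa}.

(a) We may assume that $r=\nor{x-u}$ and $r'=\nor{x-u'}$ are positive. If one of them exceeds $1/\beta_0$, the corresponding value of $\kappa$ is at least $c$ and the claim is trivial. Otherwise, divide the two instances of \eqref{eq:flip} by $r$ and $r'$ and add them. For distinct $j,k\ne Q(x)$, the conditional probability that $Q(u)=j$ and $Q(u')=k$ is then at most $e^{16}e^{-D_j/r-D_k/r'}$. Now apply \eqref{eq:laplace} and \eqref{eq:kappa}.

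(b) If $G(x)>t$, then $e^{-D_j/r}\le e^{-t/(2r)}e^{-D_j/(2r)}$ for all $j\ne Q(x)$. Apply \eqref{eq:one}, \eqref{eq:laplace} and \eqref{eq:kappa}.

(c) Write $x'=x\cos\theta+n\sin\theta$, with $n\perp x$ a unit vector, and let $N_j=\scal{g_j}{n}$. Condition on the scores at $x$ and on $(N_k)_{k\ne j}$. There is a number $\tau$ such that, almost surely, $Q(x')=j$ exactly when $N_j>\tau$, and in that case $G(x')=(N_j-\tau)\sin\theta$. For any $\ell>0$,
$$\PP(\tau<N_j\le\tau+\ell)\le\ell\,\phi(\tau_+)=\ell\,\E\big[(N_j)_+\mathbf 1\{N_j>\tau\}\big].$$
Take $\ell=t/\sin\theta$, multiply by $\mathbf 1\{G(x)\le t\}$, integrate and sum over $j$. The probability in (c) is at most
$$\frac t{\sin\theta}\,\E\big[|N_{Q(x')}|\,\mathbf 1\{G(x)\le t\}\big].$$
Since $\scal n{x'}=\sin\theta$, the variable $N_{Q(x')}$ is $\sin\theta$ times the largest score at $x'$, plus a centered Gaussian with variance at most one. Its $L^2$ norm is at most $C\sqrt L\sin\theta+1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:ties} finish the proof.
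\end{proof}

\subsection{Empirical Processes}\label{sec:emp}
Let $\xi_1,\dots,\xi_m$ be independent with law $P$, and let $\F\subset L^2(P)$ be finite. Let $(X_f)$ be the centered Gaussian process on $L^2(P)$ with covariance $P(ff')$. Put
$$\mathcal D(\F)=\E\max_{f\in\F}\Big|\frac1m\sum_{i=1}^m f(\xi_i)-Pf\Big|,\qquad \gamma(\F)=\E\max_{f\in\F}X_f.$$
We use two results from \cite[Section 6.8]{Tal}. They are stated there with the functional $\gamma_2(\cdot,L^2)$, which is equivalent to $\gamma$ by the majorizing measure theorem.

\smallskip
\noindent{\bf Chaining bound.} If $0\in\F$ and the functions take values in $[0,1]$, then
\begin{equation}\label{eq:chain}
\mathcal D(\F)\le C\Big(\frac{\gamma(\F)}{\sqrt m}+\frac{\log|\F|}{m}\Big).
\end{equation}
This is generic chaining with Bernstein's inequality, together with $\gamma_1(\F,L^\infty)\le C\log|\F|$.

\smallskip
\noindent{\bf Decomposition theorem} (Bednorz and Martynek \cite{BM}, see \cite[Theorem 6.8.3]{Tal}). One can write $f-Pf=f^{(1)}+f^{(2)}$ for each $f\in\F$, in such a way that
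\begin{equation}\label{eq:dec}
\gamma\big(\{f^{(1)}:f\in\F\}\big)\le C_0\sqrt m\,\mathcal D(\F),\qquad
\E\max_{f\in\F}\frac1m\sum_{i=1}^m|f^{(2)}(\xi_i)|\le C_0\,\mathcal D(\F),
\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}\label{lem:emp}
Let $\F$ be a finite class of $\{0,1\}$-valued functions. Suppose that all distinct $f,h\in\F$ satisfy $P(f\ne h)\ge16C_0\mathcal D(\F)$ and $|Pf-Ph|\le1/2$. Then $\gamma(\F)\le C\sqrt m\,\mathcal D(\F)$.
\end{lemma}

\begin{proof}
On the set $\{f\ne h\}$, the functions $f-Pf$ and $h-Ph$ differ by at least $1/2$. By \eqref{eq:dec} and Markov's inequality,
$$P\big(|f^{(2)}-h^{(2)}|>1/4\big)\le8C_0\mathcal D(\F)\le P(f\ne h)/2.$$
Hence $P(f^{(1)}-h^{(1)})^2\ge P(f\ne h)/32=P(f-h)^2/32$. The claim follows from \eqref{eq:dec} by the Sudakov--Fernique comparison.
\end{proof}

We apply these facts to the functions $f_{x,u}=\mathbf 1\{Q(x)\ne Q(u)\}$ of one measurement. Every finite class of such functions with $x,u\in K$ has $\mathcal D(\F)\le\Db$.

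\subsection{The Upper Bound}\label{sec:up}
\begin{proof}[Proof of Proposition~\ref{prop:flip}]
We may assume $k\le m$. Let $V$ be the projection of $U$ on $x^\perp$, so that $w(V)\le w(U)$. We write $g_{ij}$, $D_{ij}$ and $y_i=Q_i(x)$ for the quantities attached to the $i$-th measurement. A \emph{pattern} is a set $S$ of $k$ pairs $(i,j)$, with distinct first coordinates and with $j\ne y_i$. Put
$$Y_S=\sup_{v\in V}\sum_{(i,j)\in S}\scal{g_{ij}-g_{iy_i}}{v}.$$
If $d_m(x,u)\ge k/m$ for some $u\in U$, then by \eqref{eq:flip} some pattern satisfies $\sum_SD_{ij}\le2Y_S$.

Given all the scores at $x$, the variable $Y_S$ has the law of $\sqrt{2k}\sup_{v\in V}\scal gv$. By Gaussian concentration, the conditional mean of $e^{2\beta Y_S}$ is at most
$$H=\exp\big(2\beta\sqrt{2k}\,w(U)+4k\beta^2r^2\big).$$
By the independence of the measurements and \eqref{eq:laplace}, for $\beta\ge\beta_0$ the probability in question is at most
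$$\E\sum_Se^{\beta(2Y_S-\sum_SD_{ij})}\le H\binom mk\Big(\E\sum_{j\ne Q(x)}e^{-\beta D_j}\Big)^k\le H\Big(\frac{Cm\sqrt L}{k\beta}\Big)^k.$$
Choose $\beta=A\sqrt L\,m/k$, with the absolute constant $A$ so large that $\beta\ge\beta_0$ and the last factor is at most $e^{-3k}$. The assumption on $k$ makes each of the two terms in $\log H$ at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Since the distortion is at most one, it is enough to prove $\Db\le C\delta(1+\M(\delta)/m)$ for $1/m\le\delta\le\delta_0$. Let $T$ be a maximal $\delta$-separated subset of $K$. The sets $K(x,\delta)$, $x\in T$, cover $K$, so
$$\Delta_{m,q}(K)\le\Delta_{m,q}(T)+2\delta+2F,\qquad F=\max_{x\in T}\sup_{u\in K(x,\delta)}d_m(x,u).$$

The class $\F=\{f_{x,u}:x,u\in T\}$ contains $0$, and $P(f_{x,u}\ne f_{x',u'})\le\kappa(x,x')+\kappa(u,u')$. Comparison with the sum of two independent copies of $B$ gives $\gamma(\F)\le2\Gamma(\delta)$. By \eqref{eq:chain},
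$$\E\Delta_{m,q}(T)\le C\Big(\frac{\Gamma(\delta)}{\sqrt m}+\frac{\log|T|}{m}\Big).$$
By \eqref{eq:kappa}, $K(x,\delta)$ lies within Euclidean distance $C\delta/\sqrt L\le1$ of $x$. Proposition~\ref{prop:flip}, a union bound over $T$ and summation over $k$ give
$$\E F\le C\Big(\delta+\Big(\frac{Lw_\delta^2}{m}\Big)^{1/3}+\frac{\log|T|+1}{m}\Big).$$
Put $\mu=\M(\delta)/m$. Using \eqref{eq:sud}, we obtain $\Db\le C\delta(1+\mu^{1/3}+\mu^{1/2}+\mu)\le C\delta(1+\mu)$.
\end{proof}

\subsection{The Lower Bounds}\label{sec:low}
\begin{proof}[Proof of Proposition~\ref{prop:w}]
Fix $x\in K$ and let $U=K(x,\delta)$. By \eqref{eq:kappa}, $0\le\scal ux\le1$ on $U$. Let $V$ be the projection of $U$ on $x^\perp$, and put $\omega=w(V)$ and $\rho=\max_{v\in V}\nor v$. Since $0\in V$, we have $\rho\le\sqrt{2\pi}\,\omega$. Since $0\le1-\scal ux\le\rho$ on $U$,
$$w(U)\le\omega+\rho/\sqrt{2\pi}\le2\omega.$$
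The variable $\sup_{v\in V}\scal gv$ is nonnegative, with mean $\omega$ and variance at most $2\pi\omega^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\PP\Big(\sup_{v\in V}\scal gv\ge\omega/2\Big)\ge1/30.
\end{equation}

Let $p=300\delta$ and choose $t$ with $\PP(G(x)\le t)=p$. By Lemma~\ref{lem:ties}, $t\le C\delta/\sqrt L$. It is therefore enough to show that $k_0=\omega^2/(2t^2)$ is at most $1+2mp$. Suppose that it is larger.

Condition on all the scores at $x$. Let $I$ be the set of measurements whose gap at $x$ is at most $t$, let $k=|I|$, and assume $1\le k<k_0$. For $i\in I$, take the vector $g_{ij}$ of the runner-up minus that of the winner, project it on $x^\perp$ and divide by $\sqrt2$. This gives independent standard Gaussian vectors $a_i$ in $x^\perp$. If $u\in U$ has projection $v$ and $\sqrt2\scal{a_i}{v}>t$, then the runner-up beats the winner at $u$, so $Q_i(u)\ne Q_i(x)$.

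Let $\bar a$ be the average of the $a_i$, and choose $v_*\in V$ maximizing $\scal{\bar a}{v}$, as a measurable function of $\bar a$. By \eqref{eq:pz}, with probability at least $1/30$,
$$\sqrt2\scal{\bar a}{v_*}\ge\omega/\sqrt{2k}>t.$$
Each $a_i-\bar a$ is symmetric and independent of $\bar a$. Given $\bar a$, we thus have $\scal{a_i}{v_*}\ge\scal{\bar a}{v_*}$ with probability at least $1/2$. The point of $U$ with projection $v_*$ therefore changes at least $k/60$ measurements in conditional expectation.

Now $k$ has the binomial law $\mathrm{Bin}(m,p)$, and by Markov's inequality,
$$\E\big[k\,\mathbf 1\{k<k_0\}\big]=mp\,\PP\big(1+\mathrm{Bin}(m-1,p)<k_0\big)\ge mp/2.$$
Hence $\E\sup_{u\in U}d_m(x,u)\ge p/120>2\delta$. But this expectation is at most $\delta+\Db\le2\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
Fix an absolute constant $0<b\le1/2$ such that $Cb\le1/2$ for the constant in Lemma~\ref{lem:kernel}(a). Let $T_b$ be a maximal $b$-separated subset of $K$.

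\smallskip
\noindent{\bf Scales below $b$.} Let $T\subset K$ be $\delta$-separated and let $y\in T_b$. If $Q(x)\ne Q(x')$ and $Q(y)$ equals one of the two, then $f_{x,y}\ne f_{x',y}$. By Lemma~\ref{lem:kernel}(a), distinct $x,x'\in T\cap K(y,b)$ satisfy
$$P(f_{x,y}\ne f_{x',y})\ge\kappa(x,x')\big(1-C\kappa(x,y)\big)\ge\kappa(x,x')/2\ge\delta/2.$$
These functions have means in $[0,b]$, and $\delta\ge C\Db$. Lemma~\ref{lem:emp} and the Sudakov--Fernique comparison give $\E\max_{x\in T\cap K(y,b)}B_x\le C\sqrt m\,\Db$, whenever this set is nonempty. The sets $K(y,b)$ cover $K$, so by \eqref{eq:union},
\begin{equation}\label{eq:local}
\Gamma(\delta)\le C\sqrt m\,\Db+\sqrt{\log|T_b|}.
\end{equation}
It remains to bound $|T_b|$, and we may assume $|T_b|\ge2$.

\smallskip
\noindent{\bf Connected sets.} For each $x\in T_b$, at most one $x'\in T_b$ has $\kappa(-x,x')<b/2$, and this relation is symmetric. Removing one point from each such pair leaves a set $T'$ with $|T'|\ge|T_b|/2$. By \eqref{eq:kappa}, the angle $\theta$ between distinct points of $T'$ satisfies $\sqrt L\sin\theta\ge cb$.

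Let $a\le b$ be a small absolute constant, chosen below. Since $K$ is connected and $\kappa$ is continuous, every $x\in T'$ has a companion $x^\sharp\in K$ with $\kappa(x,x^\sharp)=a$. Put $f_x=f_{x,x^\sharp}$. We have $\nor{x-x^\sharp}\le Ca/\sqrt L$. By Lemma~\ref{lem:kernel}(b) there is an absolute constant $A$, not depending on $a$, such that $t=Aa/\sqrt L$ satisfies
$$\PP(f_x=1,\ G(x)>t)\le a/8.$$
By Lemma~\ref{lem:kernel}(c), distinct $x,x'\in T'$ then satisfy
$$\PP(f_x=f_{x'}=1)\le a/4+C(Aa)^{3/2}/b\le a/2,$$
once $a$ is small enough. Thus any two members of $\{0\}\cup\{f_x:x\in T'\}$ differ with probability at least $a$, and their means lie in $[0,a]$. As $\Db\le c$, Lemma~\ref{lem:emp} and Sudakov minoration give $a\log(|T'|+1)\le Cm\Db^2$. Since $|T'|+1\ge\sqrt{|T_b|}$, the first claim follows from \eqref{eq:local}.

\smallskip
\noindent{\bf Arbitrary sets.} Fix $y\in K$, and discard the point of $T_b$ with $\kappa(x,-y)<b/2$, if there is one. Split the remaining points according to whether $\kappa(x,y)\le1/2$, and let $T'$ be the larger part. Then $|T_b|\le2|T'|+1$. We claim that
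\begin{equation}\label{eq:cq}
P(f_{x,y}\ne f_{x',y})\ge c_q\qquad\text{for distinct }x,x'\in T'.
\end{equation}
By rotation invariance we may take $x,x',y\in\mathbb S^2$. The probability is continuous in $(x,x',y)$, and the conditions $\kappa(x,x')\ge b$, $\kappa(x,-y)\ge b/2$, $\kappa(x',-y)\ge b/2$ define a compact set. So it is enough to prove that the probability is positive on this set.

Exchanging $x$ and $x'$ if necessary, $x'$ is not on the shorter arc from $y$ to $x$. Since also $x\ne-y$, the origin is not in the convex hull of $x,y,-x'$. Hence some $z$ satisfies $\scal zx>0$, $\scal zy>0$ and $\scal z{x'}<0$. If $g_1$ is close to $z$ and all other $g_j$ are close to $0$, then $Q(x)=Q(y)=1\ne Q(x')$. This event has positive probability, which proves \eqref{eq:cq}.

The means of the functions $f_{x,y}$, $x\in T'$, differ by at most $1/2$. If $\Db$ is small enough in terms of $q$, Lemma~\ref{lem:emp} and Sudakov minoration give $\log|T'|\le C_qm\Db^2$. The second claim follows from \eqref{eq:local}.
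\end{proof}

\subsection{The Corollaries}\label{sec:cor}
\begin{proof}[Proof of Corollary~\ref{cor:width}]
By \eqref{eq:kappa} and Sudakov minoration, every $\epsilon$-separated $T\subset K$ has $\log|T|\le CLw(K)^2/\epsilon^2$. Dudley's bound for the metric $\sqrt\kappa$ gives
$$\Gamma(\delta)\le C\int_0^\infty\frac{\sqrt L\,w(K)}{\max\{\eta^2,\delta\}}\,d\eta\le C\,w(K)\sqrt{L/\delta}.$$
Also $w_\delta\le w(K)$, so $\M(\delta)\le CLw(K)^2/\delta^3$. Apply Theorem~\ref{thm:main}(i) with $\delta=(Lw(K)^2/m)^{1/3}+1/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
We mark the quantities attached to $q'$ by a prime. By \eqref{eq:kappa}, $\kappa'\le A\kappa$ for an absolute constant $A\ge1$. We show that $\M'(A\delta)\le C\M(\delta)$ for $\delta\le\delta_0$. This gives $\mathcal E_{m,q'}(K)\le C\mathcal E_{m,q}(K)$, and the result follows from Theorem~\ref{thm:main}(i) and (ii).

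A set that is $A\delta$-separated for $\kappa'$ is $\delta$-separated for $\kappa$. By comparison, $\Gamma'(A\delta)\le\sqrt A\,\Gamma(\delta)$.

Next let $U=K'(x,A\delta)$, and let $T\subset U$ be maximal $\delta$-separated for $\kappa$. For $u,z\in U$, \eqref{eq:kappa} gives
$$L'\nor{u-z}^2\le C\kappa'(u,z)^2\le C\delta\,\kappa(u,z).$$
By comparison, $L'w(T)^2\le C\delta\,\Gamma(\delta)^2$. The sets $K(z,\delta)$, $z\in T$, cover $U$. Applying \eqref{eq:union} to the sets $K(z,\delta)-z$, we get
$$w(U)\le w(T)+w_\delta+C\delta\sqrt{\log|T|/L}.$$
With \eqref{eq:sud} and $L'\le L$, this yields $L'w(U)^2\le C(\delta\,\Gamma(\delta)^2+Lw_\delta^2)=C\delta^3\M(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
{\bf Sparse signals.} Let $k=s\log(edL/s)\ge1$. For $\epsilon\le1$, the set $\Sigma_s$ is covered by $\binom ds(C\sqrt L/\epsilon)^s$ balls of $\kappa$-radius $\epsilon$. Dudley's bound gives $\Gamma(\delta)\le C\sqrt k$. Differences of $s$-sparse vectors are $2s$-sparse, so $Lw_\delta^2\le C\delta^2s\log(ed/s)$ for $\delta\le\delta_0$. Hence $\M(\delta)\le Ck/\delta^2$ in this range.

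For the converse we use two standard packings. The sphere $\mathbb S^{s-1}\subset\Sigma_s$ contains at least $(8\sqrt L)^{s-1}$ points at mutual distance at least $1/(8\sqrt L)$. The set $\Sigma_s$ contains at least $\exp(cs\log(ed/s))$ points at mutual distance at least $1/2$. By \eqref{eq:kappa} both packings are $\delta_0$-separated, and one of them has at least $e^{ck}$ points. By \eqref{eq:sud}, $\Gamma(\delta)\ge\Gamma(\delta_0)\ge c\sqrt k$ for $\delta\le\delta_0$.

It follows that $\mathcal E_{m,q}(\Sigma_s)\asymp\min\{1,\sqrt{k/m}\}$. For $s\ge2$ the set $\Sigma_s$ is connected, so Theorem~\ref{thm:main}(i) and (ii) apply. It contains antipodal points, hence also a pair with $\kappa=1/2$. This pair alone gives $\Db\ge c/\sqrt m$, which absorbs the term $1/m$.

\smallskip
\noindent{\bf Approximately sparse signals.} By \cite{PV13}, $w(K_1)^2\le Cs\log(2d/s)$. The upper bound on $m$ follows from Corollary~\ref{cor:width}.

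For the lower bound let $n=\lfloor sL/\delta^2\rfloor$ and $r=c_1\delta/\sqrt L$, with $c_1\le1/2$ a small absolute constant. The assumption on $d$ gives $d/n\ge\sqrt{d/s}\ge2$. Consider the points
$$u=\sqrt{1-r^2}\,e_1+rv,$$
where $v$ is an $n$-sparse unit vector orthogonal to $e_1$. They satisfy $\nor u_1\le1+\sqrt s/2\le\sqrt s$, and $\kappa(e_1,u)\le\delta$ by \eqref{eq:kappa}. The standard estimate for the mean width of sparse vectors then gives
$$w(K_1)^2\ge w_\delta^2\ge c\,r^2n\log(d/n)\ge c\,s\log(d/s).$$
If $\Db\le\delta$, Proposition~\ref{prop:w} yields $Ls\log(d/s)\le C\delta^2(1+m\delta)$. Since $\delta\le\delta_0$, this forces $m\ge c\,Ls\log(d/s)/\delta^3$.
\end{proof}

\end{document}
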